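# TrimSGD: Reusing One Small Sketch Throughout Federated Training on Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

FetchSGD compresses every gradient with the same Count Sketch, so later gradients depend on the sketch's randomness. Its analysis does not account for this dependence, and a general-purpose linear sketch needs about $\sqrt T$ counters to withstand $T$ adaptive inputs. We show that optimization can avoid this cost. We consider smooth, possibly non-convex losses that are bounded below, have bounded client gradients, and are fixed before the sketch is drawn.

Suppose that the $k$ largest entries carry a $\tau$ fraction of the squared norm of every population gradient of norm above $\varepsilon$. Our algorithm, TrimSGD, then finds an $\varepsilon$-stationary point using one fixed Count Sketch with $\tilde O(k/\tau^2)$ counters. It matches the standard round bound for exact top-$k$ descent, and each stateless client downloads only $\tilde O(k/\tau)$ weights.

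We also prove, with no heavy-hitter assumption, that two fixed Gaussian counters suffice to reconstruct the loss up to an affine function. This lowers the sketch size in the heavy-hitter setting to $\tilde O(k/\tau)$, at the price of dense downloads and a number of clients polynomial in the dimension. That size is optimal up to logarithms.

## 1 Introduction

In cross-device federated learning, clients have slow connections, hold different data, and often take part only once. FetchSGD (Rothchild et al., 2020) has each client upload a Count Sketch of its gradient. The sketching matrix stays fixed, which lets the aggregator add sketches from different rounds. The main theorem of that paper asserts that, under a heavy-hitter assumption, the sketch size need only be logarithmic in the dimension $d$ and the number of rounds $T$.

The proof obtains this size by a union bound over rounds. However, the Count Sketch guarantee applies to vectors chosen independently of the sketch. From the second round on, the model depends on the sketch, and so does its gradient. Fixing the loss in advance does not remove the dependence, because the model records earlier outputs of the decoder.

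Later work shows that such dependence matters. Robust sketches tolerate $T$ adaptive inputs at a size proportional to $\sqrt T$ (Cohen et al., 2022). For norm estimation, no linear sketch overcomes this quadratic barrier (Cohen and Stemmer, 2026). Downloads have a similar problem: after $T$ updates of $k$ weights each, a new client may have to fetch $kT$ weights. In both directions, the available guarantees deteriorate polynomially as training continues.

We give two ways around the barrier, under the smoothness and boundedness assumptions of Section 3.1.

**The model can forget.** When the model has many nonzero weights, shrinking all of them costs little loss compared with the $\ell_1$ mass it removes. TrimSGD uses this fact to remain in a small, fixed set of sparse models. One sketch is accurate on that entire set. Under a heavy-hitter assumption, uploads and downloads are then polylogarithmic in both $d$ and $T$ (Theorem 1).

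**Gradients can be integrated.** A counter reports a directional derivative, and integrating it along a line gives a difference of losses. With two Gaussian counters, averaging these differences around a large circle recovers everything except an affine term (Theorem 2). Given polynomially many clients, a fixed sketch therefore needs to be only logarithmically larger than the usual sketch for a single gradient (Theorem 3). Theorem 4 gives a lower bound that matches up to logarithms.

These results concern new aggregators with the same gradient-sketching clients. We do not prove convergence of FetchSGD's own update rule.

## 2 Related Work

### 2.1 Optimization with Sketching

Ivkin et al. (2019) and Rothchild et al. (2020) combine the Count Sketch (Charikar et al., 2002) with error feedback. Redrawing the sketch every round avoids adaptivity, but sketches from different rounds can then no longer be added. Redrawing also leaves the download unchanged. DoCoFL (Dorfman et al., 2023) eases downloads by letting clients fetch a compressed full-dimensional model in advance.

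### 2.2 Sketching with Adaptive Inputs

Hardt and Woodruff (2013) showed that polynomially many adaptive queries defeat every substantially compressing linear sketch for the Euclidean norm. Hassidim et al. (2020) used differential privacy to support quadratically many queries. Cohen et al. (2022) gave a robust heavy-hitter sketch, which is the closest earlier tool for our problem. At heaviness threshold $\tau/k$, it uses about $(k/\tau)\sqrt T$ counters. Quadratic attacks of increasing generality are due to Cohen et al. (2023), Ahmadian et al. (2025), and Cohen and Stemmer (2026).

In those attacks, the adversary chooses the vectors. Here the aggregator chooses where a fixed loss is differentiated, and both of our methods exploit that freedom.

### 2.3 Techniques We Build On

Sparsification by $\ell_1$ shrinkage is classical (Tibshirani, 1996; Langford et al., 2009), as is alternating between adding and removing coordinates (Zhang, 2011). Our multi-scale penalty bounds the support at every iteration without any convexity assumption.

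Controlling adaptivity through short descriptions follows Dwork et al. (2015). We bound the description of the current model, whereas a description of the whole transcript would grow with $T$.

The reconstruction formula is in the spirit of integral geometry (Helgason, 1999). Randomizing an accurate answer so that it reveals almost nothing about how it was computed is familiar from reproducible learning (Impagliazzo et al., 2022).

## 3 TrimSGD

### 3.1 Federated Learning Setup

Each participating client is an independent draw $z$ from a population and has a differentiable loss $f_z:\mathbb R^d\to\mathbb R$. Different clients may have unrelated losses. The objective is $f=\mathbb E_z f_z$, and we place the origin at the initial model. Throughout, we assume
$$
\|\nabla f_z(w)\|\le G\ \text{ for all }z,w,\qquad f\text{ is }L\text{-smooth},\qquad f(0)-\inf f\le\Delta .
$$
We call $w$ *$\varepsilon$-stationary* if $\|\nabla f(w)\|\le\varepsilon$.

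A matrix $S\in\mathbb R^{m\times d}$ is drawn once, independently of the losses. A client receives a model $w$, returns the $m$ real counters $S\nabla f_z(w)$, and keeps no state. The aggregator receives no other information, and in particular no loss values.

Let $\|g\|_{(k)}$ be the Euclidean norm of the $k$ largest-magnitude entries of $g$. Equivalently, it is the maximum of $\langle u,g\rangle$ over $k$-sparse unit vectors $u$. It is a norm and is at most $\|g\|$.

Fix $1\le k\le d$, $\tau\in(0,1]$, $\delta\in(0,1/2)$ and $0<\varepsilon\le\min\{G,\sqrt{L\Delta}\}$. Write
$$
\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \Lambda=\log\frac{2d\kappa}{\tau\delta}.
$$
The notation $\tilde O$ hides powers of $\Lambda$.

### 3.2 Algorithm

We unsketch by applying $S^\top$, which averages the estimates from the hash tables of the Count Sketch. We need only the following standard property, proved in Appendix B.

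**Lemma 1.** *Let $\mathcal G\subset\mathbb R^d$ be finite and independent of $S$, and let $\alpha,\beta\in(0,1/2)$. A suitably scaled Count Sketch with $O\big(\alpha^{-2}(k\log(5d)+\log(|\mathcal G|/\beta))\big)$ counters satisfies, with probability at least $1-\beta$,*
$$
\big|\|Sg\|-\|g\|\big|\le\alpha\|g\|,\qquad \|S^\top Sg-g\|_{(k)}\le\alpha\|g\|\qquad\text{for all }g\in\mathcal G .
$$

TrimSGD stores the model as a sum $w=x_0+\dots+x_{J-1}$, with one layer for each scale of the gradient norm. Its parameters are
$$
J=1+\lfloor\log_2(3\sqrt\kappa)\rfloor,\qquad K=\lceil10^4k/\tau\rceil,\qquad T=\lfloor20\kappa/\tau\rfloor+1,
$$
$$
\gamma_j=2^{j-1}\varepsilon,\qquad \lambda_j=\frac{\gamma_j}{20}\sqrt{\frac\tau k},\qquad \alpha=\frac{\sqrt\tau}{120},\qquad W=\left\lceil\frac{8G^2\ln(4T/\delta)}{\alpha^2\varepsilon^2}\right\rceil .
$$

**Algorithm 1 (TrimSGD).** Set every $x_j=0$. For $t=1,\dots,T$:

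1. Send $w=\sum_jx_j$ to $W$ new clients, and let $y$ be the average of their sketches.
2. Set $r=\|y\|$ and $\hat g=S^\top y$.
3. If $r<\varepsilon/2$ or $\|\hat g\|_{(k)}<0.9\sqrt\tau\,r$, return $w$.
4. Find $j$ with $\gamma_j\le r<2\gamma_j$. Abort if $j\ge J$.
5. **Trim.** If $x_j$ has at least $K$ nonzero entries, set $x_j\leftarrow x_j-(\lambda_j/L)\operatorname{sign}(x_j)$, where $\operatorname{sign}(0)=0$.
6. **Grow.** Otherwise, round each entry of $\text{Top-}k(\hat g)$ toward zero to a multiple of $\lambda_j$. Call the result $u$, and set $x_j\leftarrow x_j-u/L$.

A trim step ignores the direction of the gradient and may increase the loss. When the sketch is accurate, however, both kinds of step decrease
$$
\Phi=f\Big(\sum_jx_j\Big)+\sum_j\lambda_j\|x_j\|_1 .
$$
Shrinking $n$ weights by $h$ lowers the penalty by $\lambda_jhn$, while the first-order change in the loss is at most $h\sqrt n\,\|\nabla f\|$. The penalty dominates once $n$ is a large multiple of $k/\tau$.

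## 4 Theory

Section 4.1 analyzes TrimSGD. Section 4.2 determines what a fixed sketch can do when many clients are available. All proofs are in the appendix.

### 4.1 Scenario 1: Sparse Models

Call a model $w$ *$(k,\tau)$-heavy* if $\|\nabla f(w)\|_{(k)}^2\ge\tau\|\nabla f(w)\|^2$.

**Assumption 1.** Every $w$ with $\|\nabla f(w)\|>\varepsilon$ is $(k,\tau)$-heavy.

The heavy coordinates may change with $w$, and the rest of the gradient may be dense. Individual client gradients need not have heavy entries.

For $k=1$, this is the notion of heaviness used in the first theorem of Rothchild et al. (2020). They impose it along their trajectory on a combination of gradient, momentum and error. We impose it on the population gradient, so the two assumptions differ.

**Theorem 1.** *Run TrimSGD with one fixed Count Sketch of $O(k\Lambda^2/\tau^2)$ counters. With probability at least $1-\delta$:*

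1. *It stops within $O(L\Delta/(\tau\varepsilon^2))$ rounds, using $O(G^2\Lambda/(\tau\varepsilon^2))$ clients per round.*
2. *Every model sent to a client has $O(k\Lambda/\tau)$ nonzero weights and a description of $O(k\Lambda^2/\tau)$ bits.*
3. *The returned model is $\varepsilon$-stationary or is not $(k,\tau)$-heavy. Under Assumption 1, it is therefore $\varepsilon$-stationary.*

**Remarks.**

1. Assumption 1 is needed only at the returned model.
2. The round bound is the one that the descent lemma gives for top-$k$ descent with exact gradients.
3. The robust-sketch size $(k/\tau)\sqrt T$ grows like $1/\varepsilon$, whereas ours is polylogarithmic in $1/\varepsilon$. Ignoring logarithms, ours is smaller once $\kappa>1/\tau$.
4. With $N$ client gradients in total, the guarantee under Assumption 1 is $\|\nabla f\|^2=\tilde O\big(G\sqrt{L\Delta}/(\tau\sqrt N)\big)$. Because $S$ is fixed, a batch can be accumulated in one sketch over several smaller rounds.

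### 4.2 Scenario 2: Many Clients

We now let the aggregator send dense models, possibly far from the origin, and send different models to different clients.

Let $S$ have two independent rows $s_1,s_2\sim\mathcal N(0,I_d)$. For $\theta$ uniform on $[0,2\pi)$, put $s(\theta)=s_1\cos\theta+s_2\sin\theta$. For $R>0$, define
$$
\Psi_R(w)=-\,\mathbb E_\theta\int_0^R\big\langle s(\theta),\nabla f(w+t\,s(\theta))\big\rangle\,dt. \tag{1}
$$
The integrand is a linear combination of the two counters. Hence $\Psi_R$ can be computed from sketched gradients alone.

**Theorem 2.** *Fix any loss satisfying Section 3.1. Assumption 1 is not required.*

1. *With probability one over $S$, simultaneously for all $w$,*
$$
\nabla f(w)-\nabla f(0)=\lim_{i\to\infty}\big(\nabla\Psi_{2^i}(w)-\nabla\Psi_{2^i}(0)\big).
$$
2. *Let $\rho,\iota>0$. The aggregator can answer $Q$ adaptive queries $w_t$ with $\|w_t\|\le\rho$, using one round each. With probability at least $1-\delta$, every answer is within $\iota$ of $\nabla f(w_t)-\nabla f(0)$. The number of clients per round is polynomial in $d$, $Q$, $1/\delta$, $G/\iota$ and $L\rho/\iota$.*
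3. *If also $|f|\le B$, the same guarantee holds for $\nabla f(w_t)$ itself, with no restriction on $\|w_t\|$ and with $B/G$ replacing $\rho$ in the client count.*

*In parts 2 and 3, queries may depend on $f$, on earlier answers, and on any randomness independent of $S$ and of the procedure's own samples.*

Part 3 lets the aggregator run gradient descent on any bounded smooth loss, with bounded client gradients, from two fixed counters. For unbounded losses, a single vector remains unknown. Estimating its heavy entries is a non-adaptive sketching problem, which leads to the next result.

**Theorem 3.** *Under Assumption 1, one fixed linear sketch with $O(k\Lambda^2/\tau)$ counters suffices to find an $\varepsilon$-stationary point with probability at least $1-\delta$. The protocol uses $O(L\Delta/(\tau\varepsilon^2))$ rounds. Its downloads are dense, and its number of clients is polynomial in $d$, $\kappa$, $G/\varepsilon$, $1/\tau$ and $1/\delta$.*

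**Theorem 4.** *Let $n=\lfloor k/\tau\rfloor\le d$, $G\ge4\varepsilon$ and $L\Delta\ge2\varepsilon^2$. Consider the losses satisfying Section 3.1 and Assumption 1.*

1. *Every protocol using one fixed random linear sketch with at most $n/2$ counters fails, on some such loss, to return an $\varepsilon$-stationary point with probability at least $1/4$. This holds for any number of rounds and clients.*
2. *For some such loss, every $\varepsilon$-stationary point has at least $3n/4$ nonzero weights.*

Thus the optimal size of a fixed sketch is $k/\tau$ up to logarithms when polynomially many clients are allowed. TrimSGD's model sparsity is optimal up to logarithms, and so is its sketch size when $\tau$ is constant.

## 5 Discussion

For smooth losses with heavy gradients, reusing a sketch need not cost a power of the training time. TrimSGD achieves this with nearly dimension-free communication in both directions. Its proof also shows how strong Assumption 1 is: it forces the existence of an $\varepsilon$-stationary point that differs from the initial model in only $\tilde O(k/\tau)$ weights.

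Theorems 2 and 3 describe the information available in a fixed sketch. Their client counts are large polynomials, and we do not propose them as practical methods. We have not evaluated any of the algorithms experimentally. It remains open whether $\tilde O(k/\tau)$ counters suffice with a number of clients that is only polylogarithmic in $d$.

## Appendix A: Theoretical Properties

We use two standard consequences of smoothness:
$$
L\big(f(w-u/L)-f(w)\big)\le-\langle\nabla f(w),u\rangle+\tfrac12\|u\|^2, \tag{2}
$$
$$
\|\nabla f(w)\|^2\le2L\big(f(w)-\inf f\big). \tag{3}
$$
We also use the Hilbert-space Hoeffding inequality (Pinelis, 1994). If $\bar g$ averages $W$ independent client gradients at a fixed $w$, its centered terms have norm at most $2G$, so
$$
\Pr\big(\|\bar g-\nabla f(w)\|>a\big)\le2\exp\big(-Wa^2/(8G^2)\big). \tag{4}
$$

### A.1 Scenario 1

**Proof of Theorem 1.**

*A fixed set of models.* Put $M=1600\kappa k/\tau=L\Delta/\lambda_0^2$. Let $\mathcal W$ consist of all sums
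$$
\sum_{j=0}^{J-1}(\lambda_j/L)\,n_j ,
$$
where each $n_j\in\mathbb Z^d$ has at most $2K$ nonzero entries, all of magnitude at most $M$. Listing indices and values shows that
$$
\log|\mathcal W|\le2KJ\log\big(d(2M+1)\big)=O(k\Lambda^2/\tau).
$$
Each member has at most $2KJ=O(k\Lambda/\tau)$ nonzero weights. Part 2 will follow once we show that every iterate lies in $\mathcal W$.

*Two good events.* Draw the clients of all $T$ rounds in advance. Let $\bar g_t(w)$ be the average gradient at $w$ of the clients of round $t$. The set
$$
\mathcal G=\{\bar g_t(w):t\le T,\ w\in\mathcal W\}
$$
is independent of $S$. Apply Lemma 1 to it with $\beta=\delta/2$. The required number of counters is
$$
O\big(\tau^{-1}(k\log(5d)+\log|\mathcal W|+\log(T/\delta))\big)=O(k\Lambda^2/\tau^2).
$$

The model $w^t$ of round $t$ depends only on $S$ and on earlier clients. By (4) and a union bound, with probability at least $1-\delta/2$, every executed round has $\|\bar g_t(w^t)-\nabla f(w^t)\|\le\alpha\varepsilon$. Assume from now on that both events hold.

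*The invariant.* We prove by induction that, at the start of each round:

- $\Phi\le f(0)$;
- each $x_j$ lies in $(\lambda_j/L)\mathbb Z^d$ and has at most $2K$ nonzero entries.

Both claims hold initially. Suppose that they hold in the current round, and write $g=\nabla f(w)$.

Since $\Phi\le f(0)$, we have $\lambda_j\|x_j\|_1\le\Delta$. The integer entries of $Lx_j/\lambda_j$ therefore have magnitude at most $L\Delta/\lambda_j^2\le M$, and so $w\in\mathcal W$. We also have $f(w)\le f(0)$, so (3) gives $\|g\|\le\sqrt{2L\Delta}$.

The two good events now yield
$$
\max\Big\{\big|r-\|g\|\big|,\ \|\hat g-g\|_{(k)}\Big\}\le\alpha\|\bar g_t(w)\|+\alpha\varepsilon\le\alpha(\|g\|+2\varepsilon). \tag{5}
$$

*Stopping is correct.* If $r<\varepsilon/2$, then (5) gives $\|g\|\le(\tfrac12+2\alpha)\varepsilon/(1-\alpha)\le\varepsilon$.

Otherwise $\varepsilon\le2r$, and (5) gives $\|g\|\le(1+4\alpha)r/(1-\alpha)\le2r$. The right side of (5) is then at most $6\alpha r$. With $b=\sqrt\tau\,r$, we obtain
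$$
0.95\,r\le\|g\|\le1.05\,r,\qquad \|\hat g-g\|_{(k)}\le b/20. \tag{6}
$$
If the second stopping test applies, then
$$
\|g\|_{(k)}<0.95\,b\le\sqrt\tau\,\|g\| ,
$$
so $w$ is not $(k,\tau)$-heavy. Thus any returned model satisfies part 3.

If neither test applies, then $\gamma_j\le r\le\sqrt{2L\Delta}/0.95\le1.5\sqrt{L\Delta}$. Hence $2^j\le3\sqrt\kappa$, and the algorithm does not abort. Let $\Phi'$ be the potential after its update.

*A trim step decreases $\Phi$.* Suppose that $x_j$ has $n\ge K$ nonzero entries. Each is a nonzero multiple of $\lambda_j/L$, so $\|x_j\|_1$ falls by exactly $n\lambda_j/L$.

Put $p=\lambda_j\sqrt n$. The choice of $K$ gives $p\ge5\gamma_j$, and (6) gives $\|g\|\le2.1\gamma_j$. By (2),
$$
L(\Phi'-\Phi)\le\|g\|p+\tfrac12p^2-p^2\le-p\big(\tfrac12p-2.1\gamma_j\big)\le-2\gamma_j^2\le-\varepsilon^2/2 .
$$

*A grow step decreases $\Phi$.* Let $A$ be the set of $k$ selected coordinates. Rounding changes $\hat g_A$ by at most $\lambda_j\sqrt k\le b/20$. Combining this with (6) and $\|\hat g_A\|\ge0.9b$ gives
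$$
\|u\|\ge0.85\,b,\qquad \|u-g_A\|\le b/10,\qquad \lambda_j\|u\|_1\le\|u\|\,b/20 .
$$
In particular, $\langle g,u\rangle\ge\|u\|^2-\|u\|b/10$. By (2) and the triangle inequality for the penalty,
$$
\begin{aligned}
L(\Phi'-\Phi)&\le-\langle g,u\rangle+\tfrac12\|u\|^2+\lambda_j\|u\|_1\\
&\le-\|u\|\big(\tfrac12\|u\|-0.15\,b\big)\le-\frac{b^2}5\le-\frac{\tau\varepsilon^2}{20}.
\end{aligned}
$$

*Conclusion.* Both steps preserve the lattice. Trimming does not enlarge the support. Growing adds at most $k\le K$ entries to a support of size less than $K$. This completes the induction.

Every update lowers $\Phi$ by at least $\tau\varepsilon^2/(20L)$, and $\Phi\ge\inf f$. There are thus at most $20\kappa/\tau$ updates, so the algorithm returns within $T$ rounds. The client count is the definition of $W$. ∎

### A.2 Scenario 2

By the fundamental theorem of calculus, (1) equals
$$
\Psi_R(w)=f(w)-\mathbb E_\theta f\big(w+R\,s(\theta)\big). \tag{7}
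$$
In particular, $\Psi_R$ is $2L$-smooth. We must show that the last term is nearly affine in $w$. The key observation is that, given one point of the random circle, almost every other point still has a Gaussian distribution in all $d$ dimensions.

**Lemma 2.** *Let $\varphi:\mathbb R^d\to\mathbb R^d$ be continuous with $\|\varphi\|\le2G$. Suppose that, for $\xi\sim\mathcal N(0,I_d)$,*
$$
\|\mathbb E\,\varphi(x+\sigma\xi)\|\le B/\sigma\qquad\text{for all }x\text{ and all }\sigma>0 .
$$
*Then $\mathbb E_S\big\|\mathbb E_\theta\,\varphi(R\,s(\theta))\big\|^2\le6G\sqrt{GB/R}$.*

*Proof.* Fix two angles $\theta,\theta'$ and put $\vartheta=\theta'-\theta$. Then
$$
s(\theta')=s(\theta)\cos\vartheta+s(\theta+\pi/2)\sin\vartheta ,
$$
and $s(\theta)$ and $s(\theta+\pi/2)$ are independent standard Gaussian vectors. Conditioning on $s(\theta)$ gives
$$
\mathbb E_S\big\langle\varphi(Rs(\theta)),\varphi(Rs(\theta'))\big\rangle\le2G\min\Big\{2G,\frac B{R|\sin\vartheta|}\Big\}\le2G\sqrt{\frac{2GB}{R|\sin\vartheta|}} .
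$$
Average over independent uniform $\theta$ and $\theta'$. Since $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$, we have $\mathbb E|\sin\vartheta|^{-1/2}\le2$. The claim follows from $4\sqrt2\le6$. ∎

We will use the following consequence of Pinsker's inequality:
$$
\mathrm{TV}\big(\mathcal N(a,\sigma^2I),\mathcal N(a',\sigma^2I)\big)\le\frac{\|a-a'\|}{2\sigma}. \tag{8}
$$

**Proof of Theorem 2.**

*Reconstruction at a fixed point.* For $\|w\|\le\rho$, take $\varphi(x)=\nabla f(w+x)-\nabla f(x)$. A Gaussian average of $\varphi$ is the difference between the means of $\nabla f$ under two Gaussians whose centers differ by $w$. By (8), the hypothesis of Lemma 2 holds with $B=G\rho$. Differentiating (7) then gives
$$
\mathbb E_S\big\|\nabla\Psi_R(w)-\nabla\Psi_R(0)-\big(\nabla f(w)-\nabla f(0)\big)\big\|^2\le6G^2\sqrt{\rho/R}. \tag{9}
$$

If $|f|\le B$, take instead $\varphi(x)=\nabla f(w+x)$ for an arbitrary $w$. Gaussian integration by parts gives
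$$
\mathbb E\,\varphi(x+\sigma\xi)=\sigma^{-1}\,\mathbb E\big[f(w+x+\sigma\xi)\,\xi\big].
$$
The inner product of this vector with any unit vector is at most $B/\sigma$. Setting $\rho=B/G$, we obtain
$$
\mathbb E_S\|\nabla\Psi_R(w)-\nabla f(w)\|^2\le6G^2\sqrt{\rho/R}. \tag{10}
$$

*Part 1.* The bound (9) is summable over $R=2^i$. Almost surely, the error therefore tends to zero at every point of a countable dense set. By (7), the error is an $L$-Lipschitz function of $w$ for every $R$ and $S$. Hence it tends to zero everywhere.

*Estimation from clients.* Set
$$
\sigma_0=\iota\sqrt{\frac{\delta}{2dQ}},\qquad \eta=\frac{\sigma_0\delta}{5Q},\qquad R=\frac{36G^4\rho}{\eta^4},
$$
$$
h=\frac\eta{L\sqrt d},\qquad n=\Big\lceil\Big(\frac{RGd}{h\eta}\Big)^2\Big\rceil .
$$
The right sides of (9) and (10) now equal $\eta^2$.

To estimate $\Psi_R(x)$, draw $\theta$ uniformly and $t$ uniformly from $[0,R]$. Send $x+t\,s(\theta)$ to a new client. From its two counters, compute
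$$
X=-R\,\big\langle s(\theta),\nabla f_z(x+t\,s(\theta))\big\rangle .
$$
For fixed $x$, we have $\mathbb E[X\mid S]=\Psi_R(x)$ and $\mathbb EX^2\le R^2G^2d$. Let $\hat\Psi(x)$ be the average of $n$ such samples. Using new samples for each evaluation, define
$$
D(w)_i=\frac{\hat\Psi(w+he_i)-\hat\Psi(w-he_i)}{2h},\qquad i=1,\dots,d .
$$

Since $\Psi_R$ is $2L$-smooth, the finite-difference bias has norm at most $Lh\sqrt d=\eta$. The sampling error has mean squared norm at most $R^2G^2d^2/(2nh^2)\le\eta^2$. Hence $\mathbb E\|D(w)-\nabla\Psi_R(w)\|\le2\eta$.

For part 2, put $v(w)=D(w)-D(0)$ and $v^*(w)=\nabla f(w)-\nabla f(0)$. For part 3, put $v(w)=D(w)$ and $v^*(w)=\nabla f(w)$. In both cases,
$$
\mathbb E\|v(w)-v^*(w)\|\le5\eta \tag{11}
$$
for every admissible $w$ independent of $S$ and of the new samples. One evaluation of $v$ takes one round and at most $4dn$ clients. This count has the claimed form, because
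$$
\frac{RGd}{h\eta}=36\,d^{3/2}\Big(\frac G\eta\Big)^5\frac{L\rho}\eta .
$$

*Adaptive queries.* The aggregator answers $w_t$ with a sample from $\mathcal N(v(w_t),\sigma_0^2I)$. Compare this with an ideal interaction whose answers are drawn from $\mathcal N(v^*(w_t),\sigma_0^2I)$.

Construct the two interactions together. At each ideal query $w_t$, compute $v(w_t)$ using $S$ and new samples. Conditionally on everything so far, couple the two Gaussian answers maximally.

The conditional law of the ideal answer depends only on $w_t$. The ideal transcript is therefore independent of $S$, and (11) applies at every ideal query. By (8), the coupled answers differ at a given step with probability at most
$$
\frac{5\eta}{2\sigma_0}=\frac\delta{2Q}.
$$
Until the first difference, the real and ideal interactions make the same queries. They thus agree throughout with probability at least $1-\delta/2$.

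By Markov's inequality, an ideal answer is farther than $\iota$ from $v^*(w_t)$ with probability at most $d\sigma_0^2/\iota^2=\delta/(2Q)$. A union bound proves parts 2 and 3. ∎

**Proof of Theorem 3.** Keep $\alpha=\sqrt\tau/120$, and put
$$
I=\lceil\log_2\sqrt{2\kappa}\,\rceil,\qquad \Gamma_j=2^{1-j}\sqrt{2L\Delta}.
$$
Then $\Gamma_j>\varepsilon$ for $j\le I$, and $\Gamma_{I+1}\le\varepsilon$.

*The sketch.* Stack two Gaussian rows and $I$ independent Count Sketches $S_1,\dots,S_I$. Size each $S_j$ by Lemma 1 for a single vector, with $\beta=\delta/(3I)$. The total is $O(k\Lambda^2/\tau)$ counters.

Use the Gaussian rows as in part 2 of Theorem 2, with failure probability $\delta/3$ and
$$
\iota=\alpha\varepsilon,\qquad Q=\lfloor48\kappa/\tau\rfloor+2I,\qquad \rho=Q\sqrt{3\Delta/L}.
$$
Write $\tilde v(w)$ for the answer to query $w$. Abort if a query would exceed the count $Q$ or the radius $\rho$.

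*The protocol.* There are $I$ stages. Stage $j$ starts at $w=a_j$, where $a_1=0$. It first obtains $\tilde v(a_j)$ and $c_j=S_j^\top S_j\bar g$, where $\bar g$ is the average gradient of a separate batch at $a_j$. By (4), a batch of $O(G^2\Lambda/(\tau\varepsilon^2))$ clients gives $\|\bar g-\nabla f(a_j)\|\le\alpha\varepsilon$, except with probability $\delta/(3I)$.

The stage then repeatedly computes
$$
\hat g=c_j+\tilde v(w)-\tilde v(a_j).
$$
Let $b=\sqrt\tau\,\Gamma_j$. If $\|\hat g\|_{(k)}\ge b/4$, it sets $u=\text{Top-}k(\hat g)$ and $w\leftarrow w-u/L$. Otherwise it ends with $a_{j+1}=w$. The output is $a_{I+1}$.

*The good events.* The aggregator ignores block $S_j$ until stage $j$. Thus $\bar g$ is independent of $S_j$, and Lemma 1 applies. The queries depend on the Gaussian rows only through earlier answers, so Theorem 2 applies. All these guarantees hold together with probability at least $1-\delta$.

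*Convergence.* We show by induction that $\|\nabla f(a_j)\|\le\Gamma_j$ for $j\le I$. The case $j=1$ follows from (3). During stage $j$, the calculation in (5) gives
$$
\|\hat g-\nabla f(w)\|_{(k)}\le\alpha(\Gamma_j+2\varepsilon)+2\iota\le5\alpha\Gamma_j=b/24 .
$$
Whenever a step is taken, $b/24\le\|u\|/6$. By (2), the step lowers $f$ by at least
$$
\frac{\|u\|^2}{3L}\ge\frac{\tau\varepsilon^2}{48L}.
$$
There are therefore at most $48\kappa/\tau$ steps in all, each of length at most $\sqrt{3\Delta/L}$. Each stage makes two further queries, so the protocol never aborts.

At the end of stage $j$, we have $\|\nabla f(w)\|_{(k)}<b/4+b/24<b/2$. Assumption 1 gives
$$
\|\nabla f(a_{j+1})\|\le\max\{\varepsilon,\Gamma_{j+1}\}.
$$
This continues the induction when $j<I$, and it gives $\varepsilon$-stationarity when $j=I$. The number of rounds is $O(Q)=O(\kappa/\tau)$. Finally, $G/\iota$ and $L\rho/\iota$ are polynomial in the stated parameters, and hence so is the client count. ∎

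### A.3 Can the Sketch or the Model Be Smaller?

**Proof of Theorem 4.** Let $x\in\mathbb R^n$ denote the first $n$ coordinates of $w$, and define
$$
H(x)=\begin{cases}L\|x\|^2/2,&\|x\|\le2\varepsilon/L,\\[2pt] 2\varepsilon\|x\|-2\varepsilon^2/L,&\text{otherwise.}\end{cases}
$$
For $c\in\mathbb R^n$ with $\|c\|=2\varepsilon$, give every client the loss
$$
f_c(w)=H(x)-\langle c,x\rangle .
$$
This loss is $L$-smooth, its gradients have norm at most $4\varepsilon$, and $f_c(0)-\inf f_c\le2\varepsilon^2/L\le\Delta$. Every gradient has at most $n$ nonzero entries. Its top $k$ entries therefore carry at least a $k/n\ge\tau$ fraction of its squared norm, so Assumption 1 holds.

*Part 1.* Draw $c$ uniformly from the sphere of radius $2\varepsilon$, and condition on $S$ and on the protocol's randomness. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the kernel of the first $n$ columns of $S$. This kernel has dimension at least $n/2$.

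The reflection $c'=c-2Pc$ has the same distribution as $c$. The losses $f_c$ and $f_{c'}$ give identical sketches at every model, so the protocol returns the same point for both. Their gradients differ everywhere by $2Pc$. If $\|Pc\|>\varepsilon$, that point cannot be $\varepsilon$-stationary for both.

The kernel contains a subspace with the same dimension as its orthogonal complement. By rotational symmetry, $\|Pc\|\ge\|c-Pc\|$ with probability at least $1/2$. On this event $\|Pc\|\ge\sqrt2\,\varepsilon$. Pairing $c$ with $c'$ shows that the average failure probability is at least $1/4$. Some fixed $c$ therefore has failure probability at least $1/4$.

*Part 2.* Take $c=(2\varepsilon/\sqrt n)(1,\dots,1)$. The vector $\nabla H(x)$ is a multiple of $x$, so each zero coordinate of $x$ contributes $4\varepsilon^2/n$ to $\|\nabla f_c(w)\|^2$. At an $\varepsilon$-stationary point, at most $n/4$ of these coordinates can be zero. ∎

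Taking $k=d$ and $\tau=1$ makes Assumption 1 vacuous. Part 1 then shows that general Lipschitz smooth losses require more than $d/2$ fixed counters. The affine ambiguity in Theorem 2 is therefore unavoidable.

## Appendix B: Count Sketch

A Count Sketch with $q$ hash tables assigns each coordinate a random bucket and a random sign in every table. We scale its matrix by $q^{-1/2}$.

Kane and Nelson (2014) prove the following for this matrix, which they call the block construction. Let $a,\beta'\in(0,1/2)$, and use $\Theta(a^{-1}\log(1/\beta'))$ tables of $\Theta(1/a)$ buckets each. Then every fixed vector $x$ satisfies
$$
\Pr\Big(\big|\|Sx\|^2-\|x\|^2\big|>a\|x\|^2\Big)\le\beta'. \tag{12}
$$

**Proof of Lemma 1.** Condition on $\mathcal G$, discard the zero vector, and normalize the remaining vectors. For each set of $k$ coordinates, choose a $1/2$-net of its unit sphere with at most $5^k$ points. The union $\mathcal U$ of these nets has at most $(5d)^k$ points, and
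$$
\|x\|_{(k)}\le2\max_{u\in\mathcal U}\langle u,x\rangle\qquad\text{for all }x .
$$

Apply (12), with $a=\alpha/2$ and $\beta'=\beta/(3|\mathcal G|(5d)^k)$, to all vectors $g$, $g+u$ and $g-u$ with $g\in\mathcal G$ and $u\in\mathcal U$. With probability at least $1-\beta$, all their squared norms are preserved within a factor $1\pm a$. This gives the first inequality of the lemma.

By polarization,
$$
\big|\langle u,S^\top Sg-g\rangle\big|\le\frac a4\big(\|g+u\|^2+\|g-u\|^2\big)=\frac\alpha2 .
$$
The net bound gives the second inequality. The number of counters is $O(a^{-2}\log(1/\beta'))$, as claimed. ∎
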